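# What finitely many static correlations determine about the dynamical structure factor of topologically disordered systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the dynamical structure factor of a scalar euclidean random matrix is fixed by the first $k$ correlation functions of the particles. The dimension is $d\ge2$, and the spring function is positive, radially non-increasing and of Schwartz class, for instance Gaussian. When these correlations are those of the ideal gas, the rescaled resolvent, at fixed nonzero momentum and off the spectrum, is determined up to an error of order exactly $\rho^{-\lfloor k/2\rfloor}$. Hence $L$ loops of the high-density expansion require $2L+2$ correlation functions. At fixed density we consider any ergodic isotropic Gibbs state of a finite-range, locally stable pair potential, with speed of sound $c$. For every $k$, each speed in $[0,c]$ occurs in an ergodic isotropic structure with exactly the same first $k$ correlations. No larger speed survives as $k\to\infty$. If $c>0$, one such structure has positive speed and shows every line shape along suitable sequences of momenta, with relative widths exceeding any prescribed function that vanishes at zero momentum.

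## I. INTRODUCTION

Inelastic X-ray scattering shows that glasses carry sound down to wavelengths of a few interparticle distances. One would like to derive the position and width of the sound peak from static correlation functions, which are easier to obtain. Euclidean random matrices [1] are the simplest setting for this problem. Particles sit at the points of a random set $X\subset\mathbb R^d$ and are joined by scalar springs:
$$(M\psi)(x)=\sum_{y\in X}f(x-y)\,[\psi(x)-\psi(y)].\tag{1}$$

Martin-Mayor, Mézard, Parisi and Verrocchio [2] computed the dynamical structure factor of (1) for independent positions, to two loops in the inverse density. To reach real glasses, they proposed inserting the pair correlation function through a superposition approximation, a program continued in [3]. Their $p^{d-1}$ line width was later found to cancel, leaving Rayleigh's $p^{d+1}$ [4,5]; see [6] for recent theory and simulations. To our knowledge, the passage from static correlations to the spectrum has not been examined rigorously. Three- and four-body correlations are now accessible in simulations [7], so the obvious improvement is to insert more of them. We show how far any such improvement can go.

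Throughout, $d\ge2$ and $f$ is a strictly positive, radial, non-increasing Schwartz function. A *structure* is a stationary simple point process of density $\rho>0$ with bounded pair correlation function. For $k\ge2$, two structures are **$k$-twins** if their correlation functions of orders $1,\dots,k$ coincide exactly, at all distances. A theory whose only structural input is these functions cannot tell twins apart.

We work in infinite volume. For a stationary random function $u$ on the particles, the average per particle is $\langle u\rangle=\rho^{-1}\mathbb E\sum_{x\in X\cap Q}u(x)$, where $Q$ is the unit cube. Let $e_p(x)=e^{ip\cdot x}$. The Bloch functions $\psi=e_pu$ form a Hilbert space with $\|\psi\|^2=\langle|\psi|^2\rangle$. On this space $M$ is the operator of the closed form
$$\mathcal E(\psi)=\|\nabla\psi\|^2=\tfrac12\Big\langle\sum_y f(x-y)\,|\psi(y)-\psi(x)|^2\Big\rangle .\tag{2}$$
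Bounded functions are a core for the form, by truncation. The dynamical structure factor $S(p,dE)$ is the spectral measure of $e_p$. We write $\omega=\sqrt E$ and $G(p,z)=\int S(p,dE)/(z-E)$.

The speed of sound in the direction $\hat p$ is given by
$$c^2=\inf\{\mathcal E(u):\ u(x)=\hat p\cdot x+\phi(x),\ \phi\text{ real, bounded, stationary}\}.\tag{3}$$
We call these $u$ *admissible*. We shall use two facts of a standard kind [8], proved in Appendix A. In the second, *local convergence* means convergence in total variation in every bounded window.

**(F1)** In an ergodic structure, the law of $\omega/|p|$ under $S(p,\cdot)$ tends to the point mass at $c$ as $p\to0$ along $\hat p$. In particular the line width is $o(|p|)$.

**(F2)** If 2-twins $X_j$ of $X$ converge locally to $X$, then $S_j(p,\cdot)\to S(p,\cdot)$ weakly for every $p$, and $\limsup c(X_j)\le c(X)$.

It is well known that low-order correlations need not determine a point process [9,10]. For composites, $k$-point correlations give bounds on the conductivity, and the classical lower bounds degenerate when one phase is insulating [11]. The closest result to ours is due to Benjamini, Gurel-Gurevich and Peled [12, Theorem 19]. For every $k$ and every density in $(0,1)$, they obtain a $k$-wise independent site percolation on $\mathbb Z^d$ with no infinite cluster. That statement does not suffice here, because our springs cross every gap. We need an invariant construction in which the size of the clusters is polynomial in the thickness of the gaps between them.

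Section II finds the exact accuracy with which $k$ correlations fix the $1/\rho$ expansion. Section III constructs twins without sound. Section IV treats the possible speeds and line shapes, and Section V contains our conclusions.

One convention applies to all the constructions. An *$R$-net* is a set whose points are at least $R$ apart and which comes within distance $R$ of every point of space. Saturated random sequential packing produces such a net from a marked Poisson process [13]. All our auxiliary randomness (independent nets, and independent marks on points or on finite sets of points) is drawn from marked Poisson processes by rules commuting with rigid motions. The product of an ergodic system with a mixing one is ergodic. Therefore structures built in this way from an ergodic isotropic structure are again ergodic and isotropic.

## II. THE $1/\rho$ EXPANSION WITH $k$ KNOWN CORRELATIONS

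The expansion of [2] concerns the rescaled resolvent
$$\mathcal G=\rho\,G(p,\rho\zeta),$$
whose $L$-loop term is of order $\rho^{-L}$. Let $P$ be the ideal gas, that is, the Poisson process of density $\rho$.

**Theorem 1.** *Fix $k\ge2$, $p\ne0$ and $\zeta\in\mathbb C\setminus[0,\infty)$. There is a constant $C$ such that, for all large $\rho$, every $k$-twin $X$ of $P$ satisfies*
$$|\mathcal G_X-\mathcal G_P|\le C\rho^{-\lfloor k/2\rfloor},$$
*and some ergodic isotropic $k$-twin satisfies $|\mathcal G_X-\mathcal G_P|\ge C^{-1}\rho^{-\lfloor k/2\rfloor}$.*

Thus the first $k$ correlations fix the result through $L$ loops if and only if $k\ge2L+2$. The pair correlation fixes the leading order. Any formula built from pair and triplet correlations makes, on some structure, an error of one-loop order. Two loops require the six-point function.

### A. The remainder

Write $\mu=\rho^{-1}\sum_{x\in X}\delta_x=dx+\xi$. We measure the density fluctuation near $x$ by
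$$\Xi(x)=\sup\Big\{\Big|\int\varphi\,d\xi\Big|:\ \sum_{|\alpha|\le d}\int(1+|y-x|)^{2d+2}|\partial^\alpha\varphi(y)|^2dy\le1\Big\},$$
and put $\Xi=\Xi(0)$. The definition gives
$$\Xi(y)\le(1+|x-y|)^{d+1}\,\Xi(x),\qquad \mu(B(x,1))\le C(1+\Xi(x)).\tag{4}$$

By a *form of degree $j$* we mean an integral $F(\xi)=\int K\,d\xi^{\otimes j}$ with continuous kernel satisfying $|K|\le C\prod_i(1+|x_i|)^{-d-1}$. Its expectation depends only on the first $j$ correlation functions. Since $\Xi$ is a Hilbert norm, Sobolev's inequality shows that $\Xi^{2n}$ is a form of degree $2n$.

For $P$, the $j$-th moment measure of $\xi$ is a sum over partitions without singletons, a partition with $i$ blocks having weight $\rho^{i-j}$. Hence
$$\mathbb E_P\,\Xi^{2n}\le C\rho^{-n}\qquad(\rho\ge1).\tag{5}$$

**Lemma 1.** *For each $n\ge1$ there are forms $F_j$ of degree $j$, independent of $\rho$ and $X$, such that*
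$$\Big|\mathcal G_X-\sum_{j=0}^{2n}\mathbb E F_j(\xi)\Big|\le C\,\mathbb E\,\Xi^{2n}\tag{6}$$
*whenever the right side is finite. For $1\le j<2n$, the kernel $K_j$ of $F_j$ has $\int K_j\neq0$.*

*Proof.* Extend $H=M/\rho$ to functions on $\mathbb R^d$ by
$$H\psi(x)=\int f(x-y)[\psi(x)-\psi(y)]\,\mu(dy),$$
and split $H=H_0+V$ according to $\mu=dx+\xi$. The operator $G_0=(\zeta-H_0)^{-1}$ has Fourier multiplier $1/(\zeta-\tilde f(0)+\tilde f(q))$. It is therefore a constant plus convolution with a Schwartz function. Put
$$\psi_j=(G_0V)^jG_0e_p,\qquad \psi=\sum_{j<n}\psi_j,\qquad r=V\psi_{n-1}=e_p-(\zeta-H)\psi .$$
By (4) and induction, $\psi_j$ and each of its derivatives are bounded by $C\Xi(x)^j$, and $|r(x)|\le C\Xi(x)^n$. In particular $\psi$ lies in the form domain.

The square norm of $r$ would involve $2n+1$ particles, one more than we control. We prove instead that, for bounded Bloch functions $u$,
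$$|(u,r)|^2\le C\,\mathbb E\,\Xi^{2n}\,\big(\|u\|^2+\mathcal E(u)/\rho\big).\tag{7}$$
Call a particle $x$ *regular* if $\Xi(x)\le1$. By (4), the regular particles have bounded $\mu$-mass in every unit ball, and
$$\langle\Xi^{2n}1_{\rm regular}\rangle+\langle\Xi^{2n-1}1_{\rm irregular}\rangle\le C\,\mathbb E\,\Xi^{2n}.\tag{8}$$
This bounds the contribution of regular $x$ to $(u,r)$.

At an irregular $x$ write $r=e_p-\zeta\psi+H\psi$. Everything except the part of $H\psi$ coming from irregular $y$ is at most $C\Xi(x)^{n-1}$, and is again covered by (8). In the remaining part we symmetrize in $x,y$ and apply the Cauchy–Schwarz inequality. Its square is at most
$$\frac{\mathcal E(u)}{\rho}\Big\langle1_{\rm irregular}\int f(x-y)|\psi(x)-\psi(y)|^2\mu(dy)\Big\rangle .$$
The inner integral is at most $C\Xi(x)^{2n-1}$, so (8) proves (7).

Let $\psi',r'$ be the same objects for $\bar\zeta$, and let $W\ge0$ be a smooth bump of integral one. Using $(\zeta-H)^{-1}e_p=\psi+(\zeta-H)^{-1}r$ and its analogue for $\bar\zeta$, we get
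$$\mathcal G_X=\mathbb E\int W\,(\overline{e_p}\,\psi+\overline{\psi'}\,r)\,d\mu+(r',(\zeta-H)^{-1}r).$$
Since $(1+E)/|\zeta-E|$ is bounded for $E\ge0$, (7) bounds the last term by $C\,\mathbb E\,\Xi^{2n}$. The integral is a sum of forms $F_j$ with $j\le2n$. This proves (6).

Finally substitute $\xi=t\,dx$. With $\epsilon=\tilde f(0)-\tilde f(p)>0$ and $g=1/(\zeta-\epsilon)$, the integral becomes $(1+t)\,g\sum_{j<2n}(t\epsilon g)^j$. Thus $\int K_j=\zeta\epsilon^{j-1}g^{j+1}\ne0$ for $1\le j<2n$. ∎

For $X=P$, (5) and (6) show that the loop series is an asymptotic expansion. For a $k$-twin of $P$, take $n=\lfloor k/2\rfloor$. Both the sum and the right side of (6) are then the same as for $P$. This proves the upper bound of Theorem 1.

### B. The example

Let $m=\lfloor k/2\rfloor$. We build a $(2m+1)$-twin by changing the law of the number of particles in a cell. Baddeley and Silverman [9] used this device at second order.

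Take the disjoint open balls of radius $\ell$ centred on a $2\ell$-net. They cover a fraction $v>0$ of space, independent of $\ell$. Outside them put Poisson particles. In each ball, independently, put $N$ uniform particles, with $N$ drawn from the law $\pi$ that we now define.

Let $\lambda=\rho|B(0,\ell)|$, $h=\lfloor\sqrt\lambda\rfloor$ and $T=\lfloor\delta\lambda\rfloor$, where $0<\delta<1/2$ is fixed. Let $\sigma$ be the divided difference on the $2m+3$ nodes
$$-T,\ -mh,\ \dots,\ -h,\ 0,\ h,\ \dots,\ mh,\ T .$$
This is the signed measure giving the node $a$ the weight $\prod_{a'\ne a}(a-a')^{-1}$. Let $\beta$ be uniform on the $h$ consecutive integers starting at $\lfloor\lambda\rfloor$, and set
$$\pi={\rm Poisson}(\lambda)+\theta\,h^{2m}T^2\,\sigma*\beta .$$

The weights of $\sigma$ at $\pm T$ are positive. For large $\lambda$ the other weights have modulus at most $2h^{-2m}T^{-2}$. So the negative part of the correction is at most $2\theta/h$ at each integer, and it is supported within $(m+2)h$ of $\lambda$. The Poisson weights there are at least $1/(C_mh)$. Hence $\pi$ is a probability law for a small $\theta=\theta(m)>0$. Since $\sigma$ annihilates polynomials of degree at most $2m+1$, the resulting structure $X$ is a $(2m+1)$-twin of $P$.

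At $j$ distinct points of one ball, the moment density of $\xi$ is
$$\alpha_j=\mathbb E_\pi\sum_{i=0}^j\binom ji(-1)^{j-i}\,\frac{N(N-1)\cdots(N-i+1)}{\lambda^i}.$$
For $j\ge1$ the sum has Poisson mean zero. It is a monic polynomial in $N/\lambda$, equal to $(N/\lambda-1)^j$ up to coefficients $O(1/\lambda)$. The mean value theorem for divided differences gives, for large $\lambda$,
$$\alpha_1=\dots=\alpha_{2m+1}=0,\qquad \alpha:=\alpha_{2m+2}\sim\theta\delta^2\lambda^{-m},\qquad |\alpha_{2m+3}|+|\alpha_{2m+4}|\le C\delta\alpha .$$

Consider a form $F$ of degree $1\le j\le2m+4$. In the expectation of its off-diagonal part, only points lying in a single ball contribute, because two nonzero factors would need degree at least $4m+4$. A diagonal on which $i\ge2$ variables coincide carries the measure $\rho^{1-i}(dx+\xi)$. Diagonals therefore produce off-diagonal integrals of lower degree, with at least one factor $1/\rho$. It follows that
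$$\mathbb E_XF-\mathbb E_PF=\alpha_j\int K\cdot{\rm Prob}(x_1,\dots,x_j\text{ lie in one ball})\,dx_1\cdots dx_j+O(\alpha/\rho).$$

Apply this to every term of (6) with $n=m+2$, including $\Xi^{2m+4}$. We obtain
$$\mathcal G_X-\mathcal G_P=\alpha\,[\kappa_\ell+O(\delta)+O(1/\rho)]+O(\rho^{-m-2}),$$
where $\kappa_\ell\to v\int K_{2m+2}\ne0$ as $\ell\to\infty$. Fix $\ell$ large and then $\delta$ small. This completes the proof of Theorem 1.

## III. HIDDEN WALLS

We now fix the density and allow correlated particles. A *liquid* is an ergodic isotropic Gibbs state of a radial pair potential of finite range $r_0$ that is locally stable. This means that the activity times the Boltzmann factor for inserting a particle is bounded by a constant $z_0$. Nonnegative potentials qualify, as do potentials bounded below with a hard core. The ideal gas is a liquid at every density.

In a liquid, the $n$-point densities are at most $z_0^n$. Also, a unit ball is empty with conditional probability at least $q_0=e^{-z_0|B(0,1)|}$, whatever the allowed configuration outside it.

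**Theorem 2.** *For every $k\ge2$, every liquid has an ergodic isotropic $k$-twin such that, for all $N$ and all $0<|p|\le1$,*
$$S(p,\{\omega>|p|^N\})\le C_N|p| .$$
*In particular its speed of sound is zero.*

The twin is cut into bounded pieces by empty walls that no $k$-point function detects. We first draw the walls with bits and then transfer them to the particles.

### A. Walls of bits

Let $Z$ be a 1-net, whose points we call sites. A field of bits $\eta_z\in\{0,1\}$ on $Z$ is *$(k,q)$-independent* if any $k$ of its bits are independent, each equal to 1 with probability $q$. Equivalently, $\chi_A=\prod_{z\in A}(\eta_z-q)$ has mean zero whenever $1\le|A|\le k$.

**Lemma 2.** *For each $k\ge0$ there is $a=a(d,k)$ with the following property. For $w\ge2$ and $0<q\le1/2$ there are a length $R$ with $w/q\le R\le(w/q)^a$ and a field $\eta$ such that, conditionally on $Z$ and on some auxiliary nets:*

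*(i) $\eta$ is $(k,q)$-independent;*

*(ii) its restrictions to sets more than $R$ apart are independent;*

*(iii) every chain of sites with bit 0 and steps at most $w$ has diameter at most $R$.*

The proof combines balls of random radius, as in low-diameter decompositions [14], with a local version of the repair of small biases in [15].

*Proof.* For $k=0$ take $\eta\equiv1$ and $R=w/q$. Suppose that $\eta$ and $R$ work for $k$. We construct a field $\eta'$ for $k+1$. All probabilities are conditional on the nets.

Take an independent $L$-net with $L\ge3(k+1)R$, and give each of its points $y$ an independent radius $r_y$, uniform in $[L,2L]$. Let $U$ be the set of sites lying in some shell
$$r_y<|z-y|\le r_y+3R .$$
A given site belongs to $U$ with probability at most $CR/L$. We put $\eta'=\eta$ on $U$.

This already gives (iii). A chain starts within distance $L$ of some $y$. If it crossed the shell of $y$, it would contain a subchain in $U$ of diameter greater than $3R-2w\ge R$, which is impossible for zeros of $\eta$. So chains of zeros of $\eta'$ have diameter at most $6L$.

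Let $\mathcal A$ be the family of sets of $k+1$ sites with diameter at most $kR$. Any other set $A$ of $k+1$ sites splits into two nonempty parts more than $R$ apart, so $\mathbb E\chi_A(\eta)=0$. Each member of $\mathcal A$ meets at most $\Delta=CR^{dk}$ members.

Give the members of $\mathcal A$ independent uniform labels. Call $A\in\mathcal A$ *chosen* if it avoids $U$ and has the smallest label among the members meeting it. Chosen sets are disjoint. If $L/R$ is large, each $A$ is chosen with probability $s_A\ge1/(2\Delta)$.

On each chosen set, independently, draw the bits with density $1+\theta_A\chi_A$ relative to the product Bernoulli$(q)$ law, where
$$\theta_A=-\frac{{\rm Prob}(A\subset U)\ \mathbb E\chi_A(\eta)}{s_A\,[q(1-q)]^{k+1}} .$$
Taking $L=CR^{dk+1}q^{-k-1}$ with $C$ large ensures $|\theta_A|\le1$, so this is a probability density. On all remaining sites draw independent Bernoulli$(q)$ bits.

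Given the radii and labels, the sites fall into independent blocks: $U$, the chosen sets, and single sites. For $1\le|A|\le k+1$, the conditional mean of $\chi_A(\eta')$ factorizes over the blocks. It vanishes unless $|A|=k+1$ and $A$ is either contained in $U$ or chosen. So $\mathbb E\chi_A(\eta')=0$ for $A\notin\mathcal A$, while for $A\in\mathcal A$
$$\mathbb E\chi_A(\eta')={\rm Prob}(A\subset U)\,\mathbb E\chi_A(\eta)+s_A\theta_A[q(1-q)]^{k+1}=0 .$$
This is (i).

The bit $\eta'_z$ depends only on $\eta_z$ and on independent variables located within $4L$ of $z$. Hence (ii) and (iii) hold with $R'=8L$, which is bounded by a power of $w/q$. ∎

### B. From bits to particles

Call a structure *erasable* if it can be written $X=\Phi(\mathcal F,\eta)$ as follows. The background $\mathcal F$ is ergodic and isotropic and includes a 1-net $Z$. Given $\mathcal F$, the bits $\eta_z$ are independent Bernoulli$(q)$ variables with $0<q\le1/2$. The rule $\Phi$ commutes with rigid motions and is defined for every assignment of the bits. For some constant $b$ it satisfies:

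**(E1)** The particles in a region depend only on the bits within distance $b$ of it.

**(E2)** Every particle is within distance 1 of a site with bit 0.

By (E1), the particles in any $k$ unit balls depend on at most $k'=C(b)\,k$ bits. *Replacing $\eta$ by a field that is $(k',q)$-independent given $\mathcal F$ therefore produces a $k$-twin.*

**Lemma 3.** *Every liquid is erasable.*

*Proof.* Take a sample of the liquid and an independent 1-net. Colour the sites greedily, in the order of independent marks, so that sites within distance $2+r_0$ have different colours. This uses a bounded number of colours.

Let $q=\min(q_0,1/2)$. Treating one colour at a time, update the closed unit ball around each site $z$. If $\eta_z=1$, empty the ball. If $\eta_z=0$, redraw its content from
$$(\nu_z-q\,\delta_\emptyset)/(1-q),$$
where $\nu_z$ is the Gibbs law in the ball given the current configuration outside it. This is a probability law because $q\le q_0$. All the randomness except the bits goes into $\mathcal F$.

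With independent bits this is a heat-bath sweep, which preserves the Gibbs state. Information travels at most $2+r_0$ per colour, which gives (E1). The balls cover space, and the last updated ball containing a surviving particle must have bit 0. This gives (E2). ∎

### C. A structure without sound

For $j\ge1$ define $q_j$ by $1-q_j=(1-q)^{2^{-j}}$, so that $q_j\ge2^{-j}q$. Take independent fields from Lemma 2 with parameters $k'$, $q_j$ and $w_j=2^j+2$. Their maximum $\eta^*$ is $(k',q)$-independent. We call it the *wall field* of parameter $q$. Then $X^*=\Phi(\mathcal F,\eta^*)$ is a $k$-twin of $X$.

Join two particles of $X^*$ when their distance is at most $w$. By (E2) and Lemma 2, for every $w\ge1$ all the resulting clusters have diameter at most $Cw^{2a}$.

Choose $w=|p|^{-1/(4a)}$. Let $\psi$ be constant on each cluster, equal to the value of $e_p$ at its barycentre. Only springs longer than $w$ are stretched, so
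$$\|\psi-e_p\|^2\le C|p|,\qquad \mathcal E(\psi)\le C\int_{|x|>w}f(x)\,dx\le C_N|p|^{2N+1}.$$
The spectral theorem gives
$$S(p,(E,\infty))^{1/2}\le\|\psi-e_p\|+(\mathcal E(\psi)/E)^{1/2}.$$
Taking $E=|p|^{2N}$ proves the estimate of Theorem 2, and (F1) gives $c=0$.

## IV. ABOUT THE SPEED OF SOUND AND THE WIDTH OF THE LINE

The next two theorems show that the upper bound on the speed in (F2) and the bound $o(|p|)$ on the width in (F1) cannot be improved.

**Theorem 3.** *Let $X$ be a liquid with speed of sound $c$. For every $k\ge2$, every number in $[0,c]$ is the speed of an ergodic isotropic $k$-twin of $X$. The supremum of the speeds of such twins tends to $c$ as $k\to\infty$.*

**Theorem 4.** *Let $X$ be a liquid with $c>0$, let $k\ge2$, and let $\gamma(p)>0$ tend to zero as $p\to0$. There is an ergodic isotropic $k$-twin with speed at least $c/2$ and the following property. For every probability law $\nu$ on $\mathbb R$ there are momenta $p_j\to0$, frequencies $\omega_j$ and widths*
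$$\Gamma_j\ge p_j\,\gamma(p_j)$$
*such that the law of $(\omega-\omega_j)/\Gamma_j$ under $S(p_j,\cdot)$ tends to $\nu$.*

Here $p$ stands for $|p|$, by isotropy. The hypothesis $c>0$ holds for the Gaussian model of [2] at every density. Indeed, for $d\ge2$ and $s>0$, the walk with jump rates $e^{-|x-y|^s}$ on a Poisson process has a positive definite diffusion matrix [16].

The difficulty is that (F2) gives only semicontinuity of the speed. We obtain continuity by switching the walls on inside bounded regions that the surrounding particles can bypass.

### A. Switching the walls on

Let $X=\Phi(\mathcal F,\eta)$ be any erasable structure with speed $c>0$. Write $\eta=\max(\eta',\eta'')$ with independent Bernoulli fields, where the parameter $q'<q$ of $\eta'$ is as small as we like. Let $\eta^*$ be an independent wall field of parameter $q'$. By Section III C, the twin $X^*=\Phi(\mathcal F,\max(\eta^*,\eta''))$ has speed zero.

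Take the Voronoi cells of an independent $L$-net. The *core* $K$ of a cell consists of its points at distance more than $2b$ from the boundary. The closed $b$-neighbourhoods $K^+$ of the cores are disjoint. Let $X^\circ$ be the set of particles of $X$ outside all the $K^+$. It does not depend on the bits in the cores.

Let $Y$ be the union of the sets $\Phi(\mathcal F,\cdot)$ over all assignments of the bits. It has finite density, because by (E1) each local assignment has probability bounded below.

Fix a large number $A$. The *guards* of $K$ are the particles of $X^\circ$ within distance $A$ of the centre of its cell. Call $K$ *good* if:

1. the convex hull of its guards contains the 1-neighbourhood of $K^+$;
2. $\sum_{x\in Y\cap K^+}\sum_{y\in Y}f(x-y)\le A$, the terms $y=x$ included.

The process $X^\circ$ is ergodic with positive density, so its convex hull is $\mathbb R^d$. Hence almost surely each core is good once $A$ is large enough.

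Give each core an independent uniform mark $\tau_K\in[0,1]$. Let $t=(t_K)$ be a stationary family of thresholds, independent of $\mathcal F$, of the bit fields and of the marks. Define $X_t$ by replacing $\eta'$ with $\eta^*$ in every good core with $\tau_K<t_K$. Let $c_t$ be its speed. This family has four properties.

- **It consists of $k$-twins of $X$.** The choice of switched cores does not involve the bits inside the cores. Given that choice and the bits outside, the bits inside are $(k',q)$-independent.
- **It is close to $X$.** We have ${\rm Prob}(X_t\cap Q\ne X\cap Q)\le C(b)\,q'$, since a bit changes only where $\eta'$ or $\eta^*$ equals 1.
- **It is again erasable**, with bits $\eta''$, if the thresholds are constant or follow the convention of Section I. Goodness depends on $\eta''$ only within a bounded distance, and (E2) persists.
- **Its endpoints satisfy $c_0=c$ and $c_1\to0$.** Indeed $X_1$ converges locally to $X^*$ if $L\to\infty$ and $A=A(L)$ grows fast enough, so (F2) applies.

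From now on $L$ and $A$ are fixed.

**Lemma 4.** *For every constant threshold $s\in[0,1]$ and every $\varepsilon>0$ there is $\delta>0$ such that $c_t\ge c_s-\varepsilon$ whenever $|t_K-s|\le\delta$ for all $K$. On constant thresholds, $t\mapsto c_t$ is continuous.*

*Proof.* The structures $X_s$ and $X_t$ agree outside the union $D_\delta$ of the sets $K^+$ with $K$ good and $|\tau_K-s|\le\delta$.

We first show that guards can stand in for the particles of a good core. For $x\in K^+$ and any $y\in\mathbb R^d$, some guard $g$ of $K$ satisfies
$$f(x-y)\le Cf(g-y).\tag{9}$$
By condition 1 there is a guard with $(g-x)\cdot(y-x)\ge|y-x|$. For this guard,
$$|g-y|^2\le|x-y|^2-2|x-y|+4A^2 .$$
If $|x-y|\ge2A^2$, (9) follows because $f$ is non-increasing. Otherwise $|g-y|$ is bounded, and (9) follows because $f$ is positive.

Let $u$ be admissible on $X_t$. Define an admissible function $\tilde u$ on $X_s$ by $\tilde u=u$ outside $D_\delta$, and on each $K^+\subset D_\delta$ by the mean of $u$ over the guards of $K$. We claim that
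$$\mathcal E_s(\tilde u)\le C\,\mathcal E_t(u),\tag{10}$$
with $C$ independent of $u$, $t$ and $\delta$.

Given a bond $(x,y)$ of $X_s$, use (9) to replace in turn each endpoint lying in $D_\delta$ by a guard. This yields $x',y'\in X_t$ with $f(x-y)\le Cf(x'-y')$ and
$$|\tilde u(x)-\tilde u(y)|\le|u(x')-u(y')|+{\rm osc}(x)+{\rm osc}(y).$$
Here ${\rm osc}(x)$ is the oscillation of $u$ over the guards of $K$ if $x\in K^+\subset D_\delta$, and is zero outside $D_\delta$.

A particle guards boundedly many cores, and a good $K^+$ holds at most $A/f(0)$ particles. So each pair $(x',y')$ comes from boundedly many bonds. The squared oscillation for a core is bounded by a constant times the energy of $u$ among its guards, since these are at most $2A$ apart. By condition 2 it enters with total weight at most $2A$. Summing per unit volume proves (10).

Let $v$ be the element of least norm in the closure of the admissible gradients on $X_s$. Then $\|v\|=c_s$ and $(v,\nabla\tilde u)=c_s^2$. The field $v$ does not depend on $t$, since additional randomness does not lower the infimum (3); see Appendix A. Split the bonds into those that touch $D_\delta$ and those that do not. By (10),
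$$c_s^2\le\big(c_s+C\,\|v\,1_{\text{bond touches }D_\delta}\|\big)\,\mathcal E_t(u)^{1/2}.$$
The norm in the bracket tends to zero with $\delta$, by dominated convergence. Minimizing over $u$ proves the first assertion. The opposite semicontinuity follows from (F2). ∎

### B. The range of speeds

By Lemma 4 and the intermediate value theorem, every speed in $[c_1,c]$ occurs. Since $c_1$ is arbitrarily small and Theorem 2 supplies the speed zero, the first part of Theorem 3 follows.

For the second part, let $X'$ be a $k$-twin of the liquid, and let $N$ count the particles in a bounded window $\Lambda$. For $n<k$ and $N\ge n$, Bonferroni's inequalities give
$$\Big|1_{N=n}-\sum_{i<k-n}(-1)^i\binom{N-n}{i}\Big|\le\binom{N-n}{k-n}.$$
Multiply by a function of $n$ particles bounded by one, sum over the $n$-particle subsets of the window, and average. The terms of the alternating sum are the same for $X$ and $X'$. So on the event $N=n$ the two laws differ by at most $2(z_0|\Lambda|)^k/[n!\,(k-n)!]$.

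Moreover ${\rm Prob}(N\ge k)\le(z_0|\Lambda|)^k/k!$ for both structures. Their distance in total variation in $\Lambda$ is therefore at most $2(2z_0|\Lambda|)^k/k!$. Any sequence of $k$-twins with $k\to\infty$ thus converges locally to $X$, and (F2) completes the proof of Theorem 3.

### C. The shape of the line

We first produce one line shape at one momentum. Distances between laws are taken in the Lévy metric.

**Lemma 5.** *Let $X$ be erasable with speed $c>0$, let $\nu$ have finite support, and let $\varepsilon>0$. There is an erasable $k$-twin $X'$, coupled stationarily to $X$, with*
$${\rm Prob}(X'\cap Q\ne X\cap Q)\le\varepsilon,\qquad c(X')\ge c-\varepsilon .$$
*Moreover, for some $0<p<\varepsilon$, some $\omega_0$ and some $\Gamma\ge p\gamma(p)$, the law of $(\omega-\omega_0)/\Gamma$ under $S_{X'}(p,\cdot)$ is within $\varepsilon$ of $\nu$.*

*Proof.* Take the family $X_t$ with $C(b)q'\le\varepsilon$ and $c_1<c$. Let $s$ be the largest constant threshold with $c_s\ge c$. By continuity, $s<1$, $c_s=c$, and $c_t<c$ for $t>s$. Choose $\delta\le1-s$ as in Lemma 4. The speeds $c_t$ with $t\in[s,s+\delta]$ fill an interval of positive length.

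Consequently there are $h>0$, a number $\bar c$, and a random $T\in[s,s+\delta]$ with finitely many values, such that $(c_T-\bar c)/h$ has law $\nu$. The structure factor of the mixture $X_T$ is the average of those of its components. By (F1), its law of $(\omega-\bar cp)/(hp)$ tends to $\nu$ as $p\to0$. Fix $p<\varepsilon$ so small that this law is within $\varepsilon/2$ of $\nu$ and $\gamma(p)\le h$. Put $\omega_0=\bar cp$ and $\Gamma=hp$.

The mixture need not be ergodic. To repair this, attach independent copies of $T$ to the Voronoi cells of an independent $L'$-net. Let $t_K$ be the copy found at the centre of the cell of $K$. The resulting $X'=X_t$ is an erasable twin, and $c(X')\ge c-\varepsilon$ by Lemma 4. As $L'\to\infty$ it converges locally to $X_T$, so (F2) gives the last assertion. ∎

To prove Theorem 4, choose finitely supported laws $\nu_j$ having every probability law as a subsequential limit. Starting from the liquid, apply Lemma 5 repeatedly, with $k+1$ in place of $k$. At step $j$ use $\nu_j$ and a tolerance $\varepsilon_j$, with $\sum\varepsilon_j\le c/2$. Call the result $X^{(j)}$ and its momentum $p_j$.

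By (F2), after step $j$ we can require the sum of the later tolerances to be so small that the following holds. Any 2-twin coupled to $X^{(j)}$ that closely has its rescaled line at $p_j$ within $2\varepsilon_j$ of $\nu_j$.

By the Borel–Cantelli lemma, $X^{(j)}$ is eventually constant in every bounded window. The limit is an equivariant function of the liquid and the auxiliary randomness, so it is ergodic and isotropic. The moments of order $k+1$ stay fixed, so the correlations up to order $k$ pass to the limit. Its speed is at least $\limsup c(X^{(j)})\ge c/2$, by (F2). Its rescaled line at $p_j$ is within $2\varepsilon_j$ of $\nu_j$ for every $j$. This proves Theorem 4.

## V. DISCUSSION, CONCLUSIONS AND OUTLOOK

The program of computing the spectrum of (1) from static correlations has different limits in two regimes. At high density, fixed momentum and finite resolution, it succeeds near the ideal gas at an exact price: two more correlation functions for each loop.

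At fixed density and long wavelength, a finite number of correlations gives an upper bound on the speed of sound and no positive lower bound. It implies no estimate $\Gamma=O(p^x)$ with $x>1$, so neither the quadratic law nor Rayleigh's law can follow from such data alone. This is already so for the Gaussian springs of [2], with all correlations up to order $k$ equal to those of independent particles.

These results have the following limitations.

- The twins respect any hard core of the liquid, but they are not claimed to be equilibrium states. The superposition approximation may still be accurate for a particular glass. Proving so requires information beyond finitely many correlation functions.
- Theorem 1 keeps $\zeta$ at a fixed distance from the spectrum, so it does not resolve the line itself.
- Theorem 4 concerns sequences of momenta, and the lengths in Lemma 2 grow rapidly with $k$. We do not know the largest momentum at which $k$-twins can have appreciably different lines.

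## APPENDIX A

**Preliminaries.** For $s>0$ let $\psi=(s+M)^{-1}e_p$. The function $s\psi$ minimizes $s\|\cdot-e_p\|^2+\mathcal E(\cdot)$. Projection onto the unit disc increases neither term, so $|\psi|\le1/s$.

Let $x_t$ be the walk that jumps from $x$ to $y$ at rate $f(x-y)$. The average $\langle\cdot\rangle$ is invariant for the environment seen from the walker, and the walk does not explode [8]. The mean length travelled per unit time is $\langle\sum_yf(x-y)|x-y|\rangle$, which is finite and fixed by the pair correlation. Since $\psi$ is a bounded solution of $(s+M)\psi=e_p$,
$$\psi(x)=\int_0^\infty e^{-st}\,E_x\big[e^{ip\cdot x_t}\big]\,dt.\tag{A1}$$

In particular $S$ depends only on the law of $X$, and not on any auxiliary randomness. The same holds for (3), because conditioning $\phi$ on $X$ does not increase the energy. By martingale convergence, it even suffices in (3) to use functions $\phi(x)$ that depend only on the particles within a bounded distance of $x$.

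**Proof of (F2).** The squared number of particles in a bounded window converges in law and has constant mean, so it is uniformly integrable. Hence the averages of bounded local functions of a particle, or of a bond of bounded length, converge.

In (A1), restrict the walk to the particles within distance $r$ of its starting point. By Markov's inequality this changes $G(p,-s)$ by at most $C_s/r$, uniformly in $j$. Thus $G_j(p,-s)\to G(p,-s)$ for all $s>0$, which implies weak convergence of $S_j$.

For a bounded local $\phi$, long bonds contribute uniformly little to (3), so the energy converges too. Taking the infimum over $\phi$ gives $\limsup c(X_j)\le c(X)$. ∎

**Proof of (F1).** It suffices to show that, for each $s>0$,
$$I_p=\int\frac{S(p,dE)}{s+E/|p|^2}=\max_\psi\Big[2\,{\rm Re}(e_p,\psi)-s\|\psi\|^2-\frac{\mathcal E(\psi)}{|p|^2}\Big]$$
tends to $1/(s+c^2)$. The trial functions $\psi=a\,e^{i|p|u}$, with $u$ admissible and $a$ constant, give $\liminf I_p\ge1/(s+c^2)$.

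For the converse, write the maximizer as $\psi=e_pu_p$. Then $|u_p|\le1/s$ and $\mathcal E(\psi)\le|p|^2/s$. We have
$$\overline{e_p(x)}\,[\psi(y)-\psi(x)]=[u_p(y)-u_p(x)]+\big(e^{ip\cdot(y-x)}-1\big)u_p(y).\tag{A2}$$
Hence $\mathcal E(u_p)\to0$. Because $f>0$ and the structure is ergodic, every weak limit of $u_p$ is a constant $a$.

Let $v$ be the element of least norm in the closure of the admissible gradients. It has norm $c$ and is orthogonal to the gradients of bounded stationary functions. Divide (A2) by $|p|$ and pair it with $v$. The first term drops out, and the second tends to $iac^2$ along the subsequence. So $\liminf\mathcal E(\psi)/|p|^2\ge|a|^2c^2$, and
$$\limsup I_p\le2\,{\rm Re}\,a-(s+c^2)|a|^2\le\frac1{s+c^2}.\qquad∎$$

## REFERENCES

[1] M. Mézard, G. Parisi and A. Zee, Nucl. Phys. B **559**, 689 (1999).

[2] V. Martin-Mayor, M. Mézard, G. Parisi and P. Verrocchio, *The dynamical structure factor in topologically disordered systems*, arXiv:cond-mat/0008472.

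[3] S. Ciliberti, T. S. Grigera, V. Martin-Mayor, G. Parisi and P. Verrocchio, arXiv:cond-mat/0305564.

[4] C. Ganter and W. Schirmacher, arXiv:1003.2514.

[5] T. S. Grigera, V. Martin-Mayor, G. Parisi, P. Urbani and P. Verrocchio, arXiv:1011.2798.

[6] F. Vogel and M. Fuchs, arXiv:2211.10891; P. Baumgärtel, F. Vogel and M. Fuchs, arXiv:2309.08028.

[7] I. Pihlajamaa et al., *Emergent structural correlations in dense liquids*, arXiv:2305.09357.

[8] A. De Masi, P. A. Ferrari, S. Goldstein and W. D. Wick, J. Stat. Phys. **55**, 787 (1989); A. Faggionato, H. Schulz-Baldes and D. Spehner, Commun. Math. Phys. **263**, 21 (2006).

[9] A. J. Baddeley and B. W. Silverman, Biometrics **40**, 1089 (1984).

[10] O. Costin and J. L. Lebowitz, arXiv:cond-mat/0405519; T. Kuna, J. L. Lebowitz and E. R. Speer, arXiv:math-ph/0612075.

[11] S. Torquato, *Random Heterogeneous Materials* (Springer, 2002).

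[12] I. Benjamini, O. Gurel-Gurevich and R. Peled, *On K-wise independent distributions and Boolean functions*, arXiv:1201.3261.

[13] M. D. Penrose, Commun. Math. Phys. **218**, 153 (2001).

[14] N. Linial and M. Saks, Combinatorica **13**, 441 (1993).

[15] N. Alon, O. Goldreich and Y. Mansour, Inform. Process. Lett. **88**, 107 (2003).

[16] P. Caputo, A. Faggionato and T. Prescott, Ann. Inst. H. Poincaré Probab. Statist. **49**, 654 (2013).
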